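# Trackability and Anytime Capacity over Fully Symmetric Channels without Feedback: The Gilbert–Varshamov Bound Is Tight for All Tree Codes of Unbounded Depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study order $m$ moment tracking of an exponentially growing source of uniform digits over a discrete memoryless channel without feedback. We consider fully symmetric channels whose input alphabet has prime-power size and whose zero-error capacity is zero. They include the binary symmetric and binary erasure channels. For these channels we find the exact threshold rate for every $m>0$, and a closed form for the anytime capacity at every reliability. The converse allows arbitrary causal encoders. It rests on a combinatorial theorem: over any finite alphabet, no tree code of unbounded depth, linear or not, exceeds the Gilbert–Varshamov bound. As a consequence, on some erasure channels the anytime reliability is strictly smaller than the reliability of block codes.

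## I. Introduction

When an unstable source is tracked over a noisy channel, every uncorrected error grows exponentially. Sahai and Mitter [2], [3] showed that the relevant property of the channel is its *anytime capacity*. Bacinoglu, Sun and Uysal [1] pointed out that this quantity has no known closed form. They bounded it through Gallager's function: without feedback, a rate-$R$ source is order $m$ moment trackable only if $R\le E_0(m)/m$.

For symmetric channels without feedback, the optimal anytime exponent is known above the critical rate. There random tree codes [6] meet the sphere-packing bound [4], [5]. At low rates, Sukhavasi and Hassibi [7] achieved the expurgated exponent on binary-input symmetric channels. The converses in [5] match it only as the rate tends to zero.

For block codes, this gap is tied to the tightness of the Gilbert–Varshamov (GV) bound. Tightness is a long-standing question for binary codes, and it fails over fields of square order $q\ge49$ [10]. For tree codes [11] and related codes, recent upper bounds concern the field size needed for a maximum distance profile [12], the column distances of trellis codes [13], and codes with an additional "immediacy" property [14]. They do not determine the trade-off between rate and distance.

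This paper makes three contributions.

- We prove that tree codes of unbounded depth cannot exceed the GV bound (Theorem 1). Neither linearity nor time invariance is assumed.
- For fully symmetric channels without feedback, with prime-power input size and zero zero-error capacity, we determine the trackability threshold and the anytime capacity (Theorem 2).
- We show that on some channels, even without feedback, the error decays more slowly with delay than with block length (Corollary 1).

## II. System Model

Logarithms are natural. As in [1], the source is
$$S_t=MS_{t-1}+W_t,\qquad S_0=0,$$
where the digits $W_t$ are i.i.d. and uniform on $\{0,\dots,M-1\}$, with $M\ge2$. Each step has $u$ channel uses, so the rate is $R=(\log M)/u$. The channel inputs of step $t$ are an arbitrary function of $W_{1:t}$ and of randomness shared with the receiver. There is no feedback.

**Definition 1.** The source is *order $m$ moment trackable* if some encoder and causal estimator achieve $\sup_t\mathbb E|S_t-\hat S_t|^m<\infty$. *Anytime reliability* $\alpha$ is achievable if some encoder and causal decoder achieve
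$$\Pr(\hat W_{1:s}(t)\ne W_{1:s})\le Ke^{-\alpha u(t-s)}$$
for a constant $K$ and all $s\le t$. The supremum of the rates at which $\alpha$ is achievable is $C_{\rm any}(\alpha)$.

The channel has a finite output alphabet and an input alphabet $\mathcal A$ of size $q\ge2$. It is *fully symmetric* if every permutation of the inputs, together with some permutation of the outputs, preserves $P_{Y|X}$. Examples are the binary-input output-symmetric channels and the $q$-ary symmetric and erasure channels. For such a channel, the Bhattacharyya parameter
$$Z=\sum_y\sqrt{P_{Y|X}(y|x)P_{Y|X}(y|x')}$$
is the same for all $x\ne x'$. The zero-error capacity is zero exactly when $Z>0$.

**Definition 2.** A set $\mathcal C\subseteq\mathcal A^n$ is *$(\delta,d_0)$-separating* if the following holds. Whenever two of its words first differ at position $j$, they differ in at least $\delta d$ of the positions $j,\dots,j+d-1$, for every $d$ with $d_0\le d\le n-j+1$.

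This is the distance property of tree codes, required only at delays of at least $d_0$.

## III. Main Results

### A. The Rate of Tree Codes

Write
$$R_{\rm GV}(\delta)=\log q-\delta\log(q-1)+\delta\log\delta+(1-\delta)\log(1-\delta).$$

**Theorem 1.** *Fix $q\ge2$, $0<\delta\le1-1/q$ and $d_0$. If $\mathcal C_n\subseteq\mathcal A^n$ is $(\delta,d_0)$-separating for each $n$, then*
$$\limsup_{n\to\infty}\frac1n\log|\mathcal C_n|\le R_{\rm GV}(\delta).$$

*Proof.* See Appendices A–E. ∎

For prime powers $q$, random convolutional codes approach this rate as $d_0\to\infty$. See [7] for $q=2$, and Appendix F.

The proof assumes that a better code exists and couples two of its paths at too small a distance. One path follows the other, which is possible as long as it cannot predict the other's future. Persistent predictability would reveal a component that the two paths share. An extremal choice of the code rules out such a component.

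Several ingredients adapt known ideas:

- zooming in on a tree [21];
- expanding the Hamming kernel over erasure patterns [19];
- extracting common information through conditionally independent copies [15], [22];
- adapting a coupling to the current posterior [20];
- the straight-line bound [9].

### B. The Trackability Threshold and the Anytime Capacity

Let $E_0$ be Gallager's function for the uniform input [8], and put
$$\mathcal E(\rho)=\begin{cases}E_0(\rho),&0<\rho\le1,\\[1mm]-\rho\log\dfrac{1+(q-1)Z^{1/\rho}}{q},&\rho\ge1,\end{cases}\qquad E(R)=\sup_{\rho>0}\,[\mathcal E(\rho)-\rho R].$$
Thus $E(R)$ is the larger of the random coding and expurgated exponents.

**Theorem 2.** *Consider a fully symmetric channel without feedback, with $0<Z<1$ and $q$ a prime power. For every $m>0$, define*
$$R^*(m)=\sup_{\rho>0}\frac{\mathcal E(\rho)}{m+\rho}.$$
*The source is order $m$ moment trackable if $R<R^*(m)$, and it is not if $R>R^*(m)$. The supremum of the anytime reliabilities achievable at rate $R$ is $E(R)$. Hence, for $\alpha>0$,*
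$$C_{\rm any}(\alpha)=\sup_{\rho>0}\frac{\mathcal E(\rho)-\alpha}{\rho}.$$

*Proof.* See Appendix F. ∎

### C. Comparison with Block Codes

**Corollary 1.** *Let $q\ge49$ be an even power of a prime. There are a rate $R$ and a $q$-ary erasure channel for which the block-coding error exponent strictly exceeds the optimal anytime reliability without feedback.*

*Proof.* By [10], for some $R=R_{\rm GV}(\delta)$ there are long block codes of rate at least $R$ and relative distance $\delta'>\delta$. With erasure probability $z$, their error exponent is at least $\delta'\log(1/z)-\log2$. By (14) with $\theta=1$, the anytime reliability is at most $\delta\log(1/z)$. Take $z$ small. ∎

## IV. Conclusion

Requiring distance at every delay makes random codes optimal, and this gives the trackability threshold in closed form. We have not treated the boundary case $R=R^*(m)$, or channels that are not fully symmetric. The proof of Theorem 1 gives no useful bound on the depth at which it takes effect.

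## Appendix

### A. An Extremal Source

Suppose that Theorem 1 fails for $(\delta_1,d_0)$. In Appendices A–E, "separating" refers to these parameters. Choose $0<\delta<\delta_1$ and $\Delta>0$ such that there are arbitrarily long separating sets of rate at least $R_{\rm GV}(\delta)+\Delta$. Put
$$\varepsilon=\frac{\delta_1-\delta}{4},\qquad\kappa=\frac{\Delta}{4\log q},\qquad\beta(\pi)=-\log(1-\pi).$$
Choose $\pi_0<\pi_1<1$ with $\beta(\pi_0)=\Delta/4$ and $\delta(\beta(\pi_1)-\beta(\pi_0))>\log q+1$. These constants stay fixed.

*Order of choices.* Let $\zeta$ be the reciprocal of a large integer. Let $\Pi$ be a finite $\zeta$-dense subset of $[\pi_0,\pi_1]$ that contains $\pi_0$. After $\zeta$ we choose finitely many ratios of lengths, each large in terms of $\zeta$, and write $L\ll L'$ for such a ratio. Last we choose a basic length $b$, large in terms of all of these.

The notation $o(\cdot)$ refers to $\zeta\to0$. The symbol $\omega$ denotes concave nondecreasing functions with $\omega(0+)=0$ that depend only on the fixed constants.

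All lengths are powers of two. An *$\ell$-block* is an interval $(j\ell,(j+1)\ell]$. The part of $X$ before a block $J$ is $X_{<J}$. The index $k$ runs over $b$-blocks. "Generated from" means obtained from the listed variables and fresh randomness.

We use Fano's inequality in this form: if two random words of length $\ell$ differ in $\mu\ell$ places on average, then each has entropy at most $\ell\omega(\mu)$ given the other.

*Erasure views.* A *profile* is a vector $\sigma\in[0,1]^\ell$. For $\xi\in[0,1]^\ell$, let $T_\sigma=\{i:\xi_i\le\sigma_i\}$. Let $X[\sigma]$ be $X$ with the symbols outside $T_\sigma$ erased. Unless stated otherwise, $\xi$ is uniform and independent of everything else. Put
$$D(\sigma\|\pi)=\sum_iD(\sigma_i\|\pi),\qquad c(\sigma,\pi)=D(\sigma\|\pi)-\delta\ell\beta(\pi),$$
$$\Gamma(X)=\min_{(\sigma^\pi)_{\pi\in\Pi}}\ \max_{\boldsymbol\pi}\ \big[I(X;X[\sigma^{\boldsymbol\pi}]\mid\boldsymbol\pi)+\mathbb E\,c(\sigma^{\boldsymbol\pi},\boldsymbol\pi)\big].$$
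The maximum is over *selectors*, that is, $\Pi$-valued variables jointly distributed with $X$. The function $\Gamma$ is concave in the law of $X$. It is subadditive over consecutive blocks, because profiles can be concatenated. We write $\Gamma(X|U)$ for its average over the conditional laws.

Constant profiles give
$$\Gamma(X)/\ell\le\max_\pi\,[-\log(1-\pi+\pi/q)-\delta\beta(\pi)]\le R_{\rm GV}(\delta).$$

*Sources.* A *source* of length $n$ is a pair $(X,U)$ of finite random variables, with $X\in\mathcal A^n$, such that $X$ has separating support given each value of $U$. Its value at scale $\ell$ is
$$F_\ell(X|U)=\frac1n\Big[H(X|U)-\sum_{\ell\text{-blocks }J}\big(\Gamma(X_J|U)+\kappa H(X_J|U)\big)\Big].$$
If $\Lambda$ is a uniformly chosen block of a given length, then $(X_\Lambda,(U,\Lambda,X_{<\Lambda}))$ is again a source. Its value is no smaller, by the chain rule and concavity.

Hence the supremum $F(\ell,N)$ of $F_\ell$ over sources of length $N\ell$ is nonincreasing in $N$. By assumption,
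$$F^*:=\lim_{N\to\infty}\limsup_{\ell\to\infty}F(\ell,N)\ge\Delta-\kappa\log q=3\Delta/4.$$
There is $N_0$ such that, once $b$ is large, every source of length at least $N_0\ell$ with $\ell\ge b$ satisfies
$$F_\ell(X|U)\le F^*+\zeta.\tag{1}$$

For any prescribed ratio $n/b$, there are arbitrarily large $b$ and a source of length $n$ with $F_b\ge F^*-\zeta$. Fixing the best value of its side information, we may take that side information to be trivial. We call this source *extremal*, and put
$$r=H(X)/n,\qquad H_k=H(X_k),\qquad h=\frac1n\sum_kH_k.$$

Let $X$ be extremal, let $\Lambda$ be a uniform block of length at least $N_0\ell$, and let $U'$ determine $(\Lambda,X_{<\Lambda})$. Then (1), with the concavity and subadditivity of $\Gamma$, gives
$$\kappa\Big[h|\Lambda|-\sum_{J\subset\Lambda}H(X_J|U')\Big]\le r|\Lambda|-H(X_\Lambda|U')+2\zeta|\Lambda|.\tag{2}$$

### B. Extracting What an Observer Can Predict

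**Lemma 1.** *Let $X\in\mathcal A^n$, let $O$ consist of one finite variable for each $L$-block, and let $U$ be finite. Suppose that $n/L$ is large in terms of $\zeta$ and $N$. Then there are $\ell\ge L$ and $\ell'\ge N\ell$ with the following property. Each $\ell'$-block $\Lambda$ has a finite variable $U_\Lambda$, generated from $(U,X,O_{<\Lambda})$, such that with $B_\Lambda=(U,X_{<\Lambda},O_{<\Lambda})$,*

*(a) $\sum_\Lambda I(U_\Lambda;X_\Lambda\mid B_\Lambda,O_\Lambda)\le\zeta n$;*

*(b) $\sum_\Lambda\sum_{\ell\text{-blocks }J\subset\Lambda}I(X_J;O_{<J}\mid B_\Lambda,U_\Lambda)\le\zeta n$.*

*Proof.* We suppress $U$.

*One round.* Fix $\eta>0$ and a ratio $N_1$. We find $\ell$, $\ell'=N_1\ell$ and variables $U_\Lambda$ such that the sum in (a) is at most $\eta n$ and
$$\sum_JH(X_J|B_\Lambda,U_\Lambda)\le\sum_JH(X_J|O_{<J})+\eta n.\tag{3}$$

For $J\subset\Lambda$, condition on $O_{<\Lambda}$. Let $y=X_J$. Let $w$ and $v$ be the parts of $X$ and $O$ that lie in $\Lambda$ before $J$. Put $x(\ell)=\sum_JH(X_J|O_{\le J})$ and $x'(\ell)=\sum_JH(X_J|O_{<J})$. The chain rule gives
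$$\sum_JI(y,O_J;w|v)=x(\ell)-x(\ell'),$$
$$\sum_J[I(y;v|w)-I(y;w|v)]=x'(\ell')-x'(\ell).$$
So $e_J=I(y;w|v)+I(y;v|w)$ satisfies
$$\sum_Je_J\le2[x(\ell)-x(\ell')]+x'(\ell')-x'(\ell).$$
The right side telescopes along $\ell=L,N_1L,N_1^2L,\dots$. We can therefore choose $\ell$ so that $\sum_Je_J/n$ is as small as we wish in terms of $\eta$ and $N_1$.

Given $y$, form the stationary chain $\dots,w_{-1},v_0,w_0,v_1,w_1,\dots$ that alternately resamples $v$ and $w$, with $(v_0,w_0)=(v,w)$. For $j\ge0$, the variable $w_j$ is generated from $(y,w,O_{<\Lambda})$. Each new element of the chain adds at most $I(y;w|v)$ or $I(y;v|w)$ of information about $y$. Thus $I(y;w_j|v)\le(j+1)e_J$.

The numbers $a_j=I(w_j;w_0|y)$ are nonincreasing and at most $\ell'\log q$. Moreover,
$$I(w_j;w|v,y)=a_j-I(w_j;v_0|y)\le a_j-a_{j+1}.$$
Some $j\le2N_1(\log q)/\eta$ makes this at most $\eta\ell/2$. For that $j$,
$$I(w_j;y,w|v)\le(j+1)e_J+\eta\ell/2,\qquad H(y|w_j)=H(y|w)\le H(y|v)+e_J.$$
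Let $U_\Lambda$ collect these variables, generated independently for the different $J$. The sum in (a) is at most $\sum_JI(w_j;y,w|v)$. This proves both claims.

*Iteration.* The quantity $\sum_\Lambda H(X_\Lambda|B_\Lambda,O_\Lambda)$ is nonincreasing in $|\Lambda|$ and at most $n\log q$. So it varies by at most $\zeta n/2$ on some range of scales, which can be as wide as we wish. Start with blocks $\Lambda$ at the top of this range, with trivial $U_\Lambda$, and with $L$ at the bottom of the range.

Apply one round to a uniformly chosen $\Lambda$, with side information $(\Lambda,B_\Lambda,U_\Lambda)$. If the current variables satisfy (b) at the scale $\ell$ that the round provides, stop. Otherwise pass to the shorter blocks, add the new variables to the old ones, set $L=\ell$, and repeat.

The sum $\sum_JH(X_J|B_\Lambda,U_\Lambda)$ is nonincreasing in $\ell$. By (3), each repetition lowers it by at least $\zeta n/2$. So there are at most $2(\log q)/\zeta$ repetitions, and their ratios can be chosen backwards in advance. Each repetition lowers $\sum_\Lambda H(X_\Lambda|B_\Lambda,O_\Lambda,U_\Lambda)$ by at most $\eta n$. For small $\eta$ this gives (a). ∎

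### C. An Upper Bound on Equivocation

**Lemma 2.** *Let $(X,U)$ be any source of length $n$, and let $b\ll L\ll n$. For each $k$, let $O_k$ be finite, let $(\sigma_k^\pi)_{\pi\in\Pi}$ be profiles determined by $U$, and let $\xi_k$ be uniform on $[0,1]^b$. Put*
$$\varphi=\frac1n\sum_kI(\xi_k;X,U,O_{<k},\xi_{<k}).$$
*Then there are $\ell\ge L$ and selectors $\boldsymbol\pi_J$, generated from $(X,O,U)$, such that*
$$H(X|O,U)\le n\big(F^*+\omega(\zeta+\varphi)\big)+\sum_J\Big[\kappa H(X_J|O_{<J},U)+I(X,O;Y_J\mid O_{\le J},U,\boldsymbol\pi_J)+\mathbb E\,c_J\Big].$$
*Here $Y_J=(X_k[\sigma_k^{\boldsymbol\pi_J}])_{k\subset J}$ is formed with the given $\xi_k$, and $c_J=\sum_{k\subset J}c(\sigma_k^{\boldsymbol\pi_J},\boldsymbol\pi_J)$.*

*Proof.* Apply Lemma 1 with $N=N_0$, and put $U'=(B_\Lambda,U_\Lambda)$. By (a) and the chain rule,
$$H(X|O,U)\le\sum_\Lambda H(X_\Lambda|U')-\sum_JI(X_J;O_J|O_{<J},U')+\zeta n.$$
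By (1) and (b), the first sum is at most
$$n(F^*+2\zeta)+\sum_J[\Gamma(X_J|U')+\kappa H(X_J|O_{<J},U)].$$
Use the given profiles in $\Gamma(X_J|U')$, and let $\boldsymbol\pi_J$ be a maximizing selector, generated from $(X_J,U')$. Then
$$\Gamma(X_J|U')\le I(X_J;\tilde Y_J|U',\boldsymbol\pi_J)+\mathbb E\,c_J,$$
where $\tilde Y_J$ is formed with an independent uniform vector.

The divergences from uniform of the laws of $\xi_J$ given $(X_J,U',\boldsymbol\pi_J)$ have expected sum at most $(\varphi+\zeta)n$. Marton's inequality [16] states that a law at divergence $D$ from a product law on $\ell$ coordinates can be coupled to it with expected Hamming distance at most $\sqrt{\ell D/2}$. With Fano's inequality, replacing every $\tilde Y_J$ by $Y_J$ therefore costs at most $n\omega(\zeta+\varphi)$. Finally,
$$\begin{aligned}I(X_J;Y_J|U',\boldsymbol\pi_J)\le{}&I(X_J;O_{<J}|U')+I(X_J;O_J|O_{<J},U')+\log|\Pi|\\&+I(X_J;Y_J|O_{\le J},U',\boldsymbol\pi_J).\end{aligned}$$
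The first term is controlled by (b), and the second cancels. The last is at most the information term in the statement, because $U'$ and $\boldsymbol\pi_J$ are generated from $(X,O,U)$. ∎

### D. Couplings of a Single Block

From now on $X$ is extremal. We usually omit the index $k$.

*Types.* Let $P$ be the law of $X_k$. For a law $a$ on the block, let $H_a(\sigma)=I(X_k;X_k[\sigma])$ when $X_k\sim a$.

Round the profiles that attain $\Gamma(X_k)$ to multiples of $\zeta$. Call two positions equivalent if each of these profiles takes equal values at them. Let $\mathcal P$ be the lattice of profiles that are constant on equivalence classes and take values in $\zeta\mathbb Z$. Its size is bounded in terms of $\zeta$.

Let $\iota_\sigma(x)=-\mathbb E\log P(x_{T_\sigma})$. The *type* $C_k$ is the list of the integer parts of $\iota_\sigma(X_k)$, for $\sigma\in\mathcal P$. Its entropy is $O_\zeta(\log b)$. Let $Q$ be the law of $X_k$ given its type, and put $\lambda=D(Q\|P)+1+2\zeta b\log q$. Then $\mathbb E\lambda=o(b)$.

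We have $0\le\mathbb E_a\iota_\sigma-H_a(\sigma)\le D(a\|P)$, and $H_a$ is $(b\log q)$-Lipschitz in the supremum norm. So, for every $a\ll Q$ and every $\sigma$ that is constant on equivalence classes,
$$H_Q(\sigma)-\lambda-D(a\|P)\le H_a(\sigma)\le H_Q(\sigma)+\lambda.\tag{4}$$

Define
$$f(\sigma,\pi)=H_Q(\sigma)+D(\sigma\|\pi),\qquad g(\pi)=\min_{\sigma\in\mathcal P}f(\sigma,\pi),$$
$$G_k=\lambda+\max_{\pi\in[\pi_0,\pi_1]}[g(\pi)-\delta b\beta(\pi)].$$
A selector may be a function of the type, so $\mathbb EG_k\le\Gamma(X_k)+o(b)$. With $\bar G=\frac1n\sum_k\mathbb EG_k$, this gives
$$r-\bar G-\kappa h\ge F^*-o(1).\tag{5}$$

The function $f$ is submodular in $\sigma$ and has decreasing differences in $(\sigma,\pi)$. So it has a largest minimizer $\sigma(\pi)\in\mathcal P$, which is nondecreasing in $\pi$ [18]. By continuity of $f$, the map $\sigma(\pi)$ is a right-continuous step function, and at a jump both adjacent values are minimizers. If $|\sigma|$ denotes the mean entry of $\sigma$, then
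$$\frac{\partial f}{\partial\beta}=b\Big(1-\frac{|\sigma|}{\pi}\Big).\tag{6}$$

Let $\pi^*$ maximize $g(\pi)-(\delta+\varepsilon)b\beta(\pi)$ on $[\pi_0,\pi_1]$, and put $\sigma^*=\sigma(\pi^*)$. Since $0\le g\le b(\log q+1)$, we have $\pi^*<\pi_1$. The right derivative at $\pi^*$ gives
$$1-|\sigma^*|/\pi^*\le\delta+\varepsilon.\tag{7}$$

*Contraction.* Under $Q$, choose a variable $V_k$, generated from $X_k$, that maximizes
$$I(V_k;X_k[\sigma^*])-(1-\kappa/2)I(V_k;X_k).$$
A finite maximizer exists by Carathéodory's theorem, and the maximum is nonnegative. Let $Q^*$ be the law of $X_k$ given $(C_k,V_k)$. Write $a[\sigma]$ for the law of the view when the block has law $a$. Then
$$D(a[\sigma]\,\|\,Q^*[\sigma])\le(1-\kappa/2)D(a\|Q^*)\qquad\text{for }a\ll Q^*,\ \sigma\le\sigma^*.\tag{8}$$
For $\sigma=\sigma^*$, a violation would let us improve $V_k$ by splitting a small multiple of $a$ off $Q^*$. Smaller profiles follow by data processing.

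Let $U=(C_k,V_k)_k$.

**Lemma 3.** $H(X|U)\ge(r-o(1))n$.

*Proof.* Put $vn=\sum_kI(V_k;X_k|C_k)$. It suffices to show that $v=o(1)$.

Fix $\theta>0$ with $\theta/\pi_0\le(1-\theta)\varepsilon$, and mark each block independently with probability $\theta$. Let $U'$ consist of the types, the marks, and the $V_k$ of the marked blocks. Take $b\ll\ell\ll n$. In $\Gamma(X_J|U')$, use $\sigma(\pi)$ on unmarked blocks and $\sigma(\pi)\vee\sigma^*$ on marked blocks.

Consider $H_Q+\lambda+c-G_k$ for these profiles. For $\pi\ge\pi^*$ it is nonpositive. For $\pi<\pi^*$, put $x=b(\beta(\pi^*)-\beta(\pi))$. It is then at most $-\varepsilon x$ on an unmarked block, by the choice of $\pi^*$. It is at most $x/\pi_0$ on a marked block, by (6). So its mean over the mark is nonpositive. By the law of large numbers, its sum over $J$, maximized over $\pi\in\Pi$, has expectation at most $o(\ell)$.

By (4), the view of a block carries information at most $H_Q+\lambda$, given the type, the mark and the selector. Conditioning also on $V_k$ in marked blocks lowers this, on average, by at least $\theta I(V_k;X_k[\sigma^*]|C_k)-\log|\Pi|$. Hence
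$$F_\ell(X|U')\ge(r-\theta v)-\big(\bar G-\theta(1-\kappa/2)v\big)-\kappa(h-\theta v)-o(1).$$
By (5), this is at least $F^*+\theta\kappa v/2-o(1)$. Now apply (1). ∎

For laws $a,a'\ll Q^*$, define the *defect*
$$\nu=\big[\lambda+D(a\|P)+D(a'\|P)+D(a\|Q^*)+D(a'\|Q^*)\big]/b.$$
In the next lemma, $X$ and $X'$ are single blocks, and their views are formed with $\xi$ and $\xi'$ respectively.

**Lemma 4.** *There is a fixed $\eta>0$ such that the following holds for small $\zeta$. For any $a,a'\ll Q^*$ there is a joint law of $(\tau,X,\xi,X',\xi')$ with $X\sim a$, $X'\sim a'$ and $\xi,\xi'$ uniform, which has these properties.*

1. *The label $\tau$ lies in a set of size $O_\zeta(1)$ that does not depend on $a,a'$. It determines profiles $\sigma$ and $(\sigma^\pi)_{\pi\in\Pi}$.*
2. *The variables $\tau,X,\xi$ are independent, and so are $\tau,X',\xi'$. Given $\tau$, we have the Markov chain $(X,\xi)-X[\sigma]-X'[\sigma]-(X',\xi')$.*
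3. *The views $X[\sigma]$ and $X'[\sigma]$ differ in at most $b\,\omega(\nu)$ places on average.*
4. *For every $\pi\in\Pi$, $\ I(X;X',X[\sigma^\pi]\mid\tau)+\mathbb E\,c(\sigma^\pi,\pi)\le G_k$. The same holds with the two sides exchanged.*
5. *If $\nu\le\eta$, then $X$ and $X'$ differ in at most $(\delta+2\varepsilon)b$ places on average.*

*The independent coupling, with $\sigma=0$ and $\sigma^\pi=\sigma(\pi)$, always has properties 1–4.*

*Proof.* The last sentence follows from (4), and it settles the case $\nu>\eta$. Assume $\nu\le\eta$.

*Coupling the views.* Let $\sigma\le\sigma^*$. Let $\phi$ be a function of the view that is 1-Lipschitz in Hamming distance, and put $\bar\phi(x)=\mathbb E\phi(x[\sigma])$. Let $a_s\propto Q^*e^{s\bar\phi}$. The variational formula for divergence, (8), and the bounded-differences inequality for the erasures give
$$s\,\mathbb E_{a_s}\bar\phi\le(1-\kappa/2)D(a_s\|Q^*)+s^2b/8+\log\mathbb E_{Q^*}e^{s\bar\phi}.$$
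This says that $D(a_s\|Q^*)\le s^2b/(4\kappa)$. Integrating in $s$, as in Herbst's argument [17], gives
$$\log\mathbb E_{Q^*}e^{s(\bar\phi-\mathbb E\bar\phi)}\le s^2b/(4\kappa).$$
Hence $\mathbb E_a\bar\phi-\mathbb E_{Q^*}\bar\phi\le\sqrt{bD(a\|Q^*)/\kappa}$, and likewise for $a'$.

By Kantorovich duality, $a[\sigma]$ and $a'[\sigma]$ have a coupling that satisfies property 3. Complete the two sides independently, given their views. Call this the *$\sigma$-coupling*, and let $db$ be the expected distance between $X$ and $X'$ under it.

*Thinning.* Suppose that $\sigma\le\sigma^*$ minimizes $f(\cdot,\pi)$ on $\mathcal P$. Put
$$v(\sigma',\pi')=I(X;X',X[\sigma'])+D(\sigma'\|\pi').$$
For $\sigma'\ge\sigma$, the Markov chain and (4) give
$$v(\sigma',\pi')\le f(\sigma',\pi')+\lambda.\tag{9}$$
For $\pi_0/2\le\pi'\le\pi$, let $\sigma'=(\pi'/\pi)\sigma$ and $x=b(\beta(\pi)-\beta(\pi'))$. We claim that
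$$v(\sigma',\pi')\le g(\pi)+\lambda-dx+b\,\omega(\nu).\tag{10}$$

Let $\mathcal D(\pi')$ be the expected divergence of the law of $T_{\sigma'}$ given $(X,X')$ from the product Bernoulli$(\pi')$ law. Thus
$$\mathcal D(\pi')=I(T_{\sigma'};X,X')+D(\sigma'\|\pi').$$
By property 3, $X$ and $X'$ nearly agree on $T_\sigma$, and $T_\sigma$ nearly equals a set that is independent of $X'$. Fano's inequality therefore gives
$$v(\sigma',\pi')=I(X;X')+\mathcal D(\pi')\pm b\,\omega(\nu).$$
Up to $b\,\omega(\nu)$, the positions where $X\ne X'$ contribute $db\beta(\pi')$ to $\mathcal D(\pi')$. On the other positions, $T_{\sigma'}$ is an independent thinning of $T_\sigma$, and the same thinning maps Bernoulli$(\pi)$ to Bernoulli$(\pi')$. Data processing gives $\mathcal D(\pi')\le\mathcal D(\pi)-dx+b\,\omega(\nu)$. With (9) at $(\sigma,\pi)$, this proves (10).

*Absorbing the error.* Take $\pi'=\pi-t$, where $t$ is a small constant. By (4), (6) and the minimality of $\sigma$,
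$$v(\sigma',\pi')\ge g(\pi)-\big(1-|\sigma|/\pi+O(t)\big)x-b\nu-o(b).$$
Compare this with (10). Choosing first $t$ and then $\eta$ small, we get
$$d\le1-|\sigma|/\pi+\varepsilon.\tag{11}$$
It follows that for every $\pi'\in[\pi_0,\pi]$ some profile $\sigma'$ satisfies
$$v(\sigma',\pi')\le g(\pi)+\lambda-(d-2\varepsilon)x.\tag{12}$$
If $\pi-\pi'\ge t$, use (10). Otherwise take $\sigma'=\sigma$, and use (9), (6) and (11).

*Choice of $\sigma$.* Let $\pi$ increase from $\pi_0$ to $\pi^*$. By (7) and (11), the $\sigma^*$-coupling has $d\le\delta+2\varepsilon$. If the $\sigma(\pi_0)$-coupling also does, use it, with $\pi=\pi_0$.

Otherwise $d$ crosses $\delta+2\varepsilon$ at some jump $\pi$. Choose at random between the two adjacent minimizers, so that $\mathbb Ed=\delta+2\varepsilon$.

In either case let $\tau=(\sigma,\pi)$. For $\pi'\ge\pi$, property 4 follows from (9) with $\sigma'=\sigma(\pi')$. For $\pi'<\pi$, it follows by averaging (12). The argument is symmetric in the two sides. ∎

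### E. The Proof of Theorem 1

We couple two paths, a *leader* $X'$ and a *follower* $X$. Each has the law of the extremal source given the same $U$.

*Windows.* Put $p=\varepsilon\kappa/4$. Let $i_0$ be the least integer with $(1-p)^{i_0}\le\varepsilon$, so that $(1-p)^{i_0}\ge\varepsilon/2$. Choose
$$b\ll L_1\ll L_1'\ll L_2\ll\dots\ll L_{i_0}\ll L_{i_0}'\ll L_{i_0+1}=n.$$
For each $i\le i_0$, select every $L_i$-block independently with probability $p$. A selected $L_i$-block that lies in no larger selected block is a *window of level $i$*. Each remaining $L_1$-block is a window of level 0. We call this partition, with its levels, the *pattern*.

*The coupling.* Draw the leader given $U$, independently of the pattern. The follower is built window by window.

In a window $w$, condition on $U$, on $X_{<w}$ and on the pattern so far. This gives one law for $X_w$, namely the source law, and one law for $X'_w$. We couple them as follows. Draw $X_w$, and treat its blocks in order. Let $\mathcal F_k$ consist of the conditioning variables and everything recorded in the earlier blocks of $w$.

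1. Let $a$ be the law of $X_k$ given $\mathcal F_k$. Let $a'$ be the law of $X'_k$ given the earlier blocks of $X'_w$, under the prescribed law of $X'_w$.
2. Draw $(\tau_k,\xi_k,X'_k,\xi'_k)$ given $X_k$ from the coupling of Lemma 4. On level 0, use the independent coupling.
3. Record $(\tau_k,X'_k)$ and an independent Bernoulli$(\zeta)$ coin $\chi_k$. If $\chi_k=1$, record $X_k$ as well.

Both $X_w$ and $X'_w$ have their prescribed laws. In the actual process, all the other variables of the window are drawn from their conditional law given the actual $X'_w$. The follower then has exactly the source law, given $U$ and the pattern.

Unless stated otherwise, information quantities below are conditional on $U$ and on the pattern. Put
$$\Theta_k=(\tau_k,X_k,X'_k),\qquad I_k=I(X_k;X'_k|\tau_k,\mathcal F_k),\qquad\psi_k=I(\Theta_k,\xi_k,\xi'_k;\mathcal F_k),$$
$$\gamma_k=H_k-H(X_k|\mathcal F_k),\qquad\gamma'_k=H_k-H(X'_k|\mathcal F_k),\qquad e_w=I(X_w;X'_{<w}|X_{<w}).$$
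A quantity is *negligible on level $i$* if its expected sum over that level is $o(n)$. The records of $w$ carry at most $\sum_{k\subset w}I_k+o(|w|)$ of information about $X_w$. In particular,
$$I(X_w;X'|X_{<w})=I(X_w;X'_w|X_{<w})\le\sum_{k\subset w}I_k+o(|w|).\tag{13}$$

The defects satisfy $b\,\mathbb E\nu_k\le2\gamma_k+2\gamma'_k+o(b)$. Expanding $\psi_k$ along the Markov chain of Lemma 4 gives
$$\psi_k\le\gamma_k+\gamma'_k+H(X'_k[\sigma]\mid X_k[\sigma])+o(b).$$
So $b\nu_k$ and $\psi_k$ are negligible wherever $\gamma_k$ and $\gamma'_k$ are. We also have $I_k\le I(X_k;X'_k)+\psi_k+o(b)$.

*Selectors have little effect.* Let $\boldsymbol\pi$ be any variable with at most $|\Pi|$ values. Within a window, the chain rule bounds each of
$$\sum_kI(\chi_k;\boldsymbol\pi,\Theta_k,\mathcal F_k)\qquad\text{and}\qquad\zeta\sum_kI(\boldsymbol\pi;\Theta_k\mid\mathcal F_k,\chi_k=1)$$
by $\log|\Pi|$. Pinsker's inequality gives the following fact.

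(S) On average over any long run of blocks, the law of $(\mathcal F_k,\boldsymbol\pi,\Theta_k)$ is within $o(1)$ in total variation of the law in which $\boldsymbol\pi$ and $\Theta_k$ are independent given $\mathcal F_k$.

In the next lemma, $\Lambda$ is a uniform block of a given length. We condition on an event of the pattern under which $\Lambda$ is a union of windows, and whose probability does not depend on $\Lambda$. This does not change the law of either path.

**Lemma 5.** *Let $(A,A')$ be $(X,X')$ or $(X',X)$, and let $b\ll L\ll|\Lambda|$. Define $O_k$, for $k\subset\Lambda$, in one of two ways.*

*(i) $A=X$, $\Lambda$ is a window, and $O_k$ is the record of block $k$.*

*(ii) $O_k=A'_k$. In this case assume that both $\sum_k\psi_k$ and $\sum_kH(A'_k|A_k)-H(A'_\Lambda|A_{\le\Lambda})$ are $o(|\Lambda|)$.*

*Then, for some $\ell\ge L$,*
$$H(A_\Lambda|O,A_{<\Lambda})\le(r+o(1))|\Lambda|-\sum_kI_k-\kappa\Big[h|\Lambda|-\sum_JH(A_J|O_{<J},A_{<\Lambda})\Big].$$

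*Proof.* Apply Lemma 2 to $A_\Lambda$. The side information is $\Lambda$, $U$, the pattern, $A_{<\Lambda}$ and the labels $\tau_k$ in $\Lambda$. The labels have entropy $o(|\Lambda|)$, so adding them changes the equivocation and $|\Lambda|\varphi$ by $o(|\Lambda|)$.

Use the uniform vectors on the side of $A$, and call them $\xi_k$. Given all the discrete variables of the construction, they are independent, and the law of $\xi_k$ depends only on $(\Theta_k,\mathcal F_k)$.

In case (i), $\varphi=o(1)$ by construction. In case (ii), $\xi_k$ is independent of $A_k$. So, apart from the labels,
$$\begin{aligned}|\Lambda|\varphi&\le\sum_kI(A'_k,\xi_k;A_{\le\Lambda},O_{<k},\xi_{<k}\mid A_k)\\&\le\sum_kH(A'_k|A_k)-H(A'_\Lambda|A_{\le\Lambda})+\sum_kI(\xi_k;\tau_k,\mathcal F_k|X_k,X'_k),\end{aligned}$$
which is $o(|\Lambda|)$.

The information term of Lemma 2 is at most
$$\sum_{k\subset J}I(A_k;Y_k\mid A'_k,\tau_k,\mathcal F_k,\boldsymbol\pi_J).$$
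In case (ii) we must add $\psi_k+\log|\Pi|$ for each block, to pay for conditioning on $\mathcal F_k$.

By (S) and the continuity of conditional entropy, we may treat $\boldsymbol\pi_J$ as independent of $\Theta_k$ given $\mathcal F_k$, at a cost of $o(b)$ per block. Property 4 of Lemma 4 then bounds each summand, together with its penalty $c$, by $\mathbb EG_k-I_k$. Now use (5). ∎

*Step 1: $\gamma_k$ is negligible on every level.* Apply Lemma 5(i). By Lemma 3 and the bound on the information in the records, its left side is at least $(r-o(1))|\Lambda|-\sum I_k$. So the bracket is at most $o(|\Lambda|)$.

Each record is generated from the current block and the earlier records. Hence
$$H(X_J|O_{<J},X_{<\Lambda})\le\sum_{k\subset J}H(X_k|\mathcal F_k),$$
and the claim follows.

*Step 2: $\gamma'_k$ and $e_w$ are negligible on every level.* We have $e_w=0$ on level 0. Fix $i\ge1$, and assume the claim on levels $1,\dots,i-1$. Work in a uniform $L_{i+1}$-block, conditioned not to lie in a window of level above $i$.

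*(a) The follower cannot predict the leader.* In this paragraph, the pattern inside the block is part of the observation and is not conditioned on. Apply Lemma 1 to $X'$, with $L=L_i'$ and $N=N_0$. Let $O$ be the follower together with the pattern. The side information is $U$, the position of the block, both pasts and the earlier pattern. Put
$$z_1=\sum_\Lambda I(U_\Lambda;X'_\Lambda|B_\Lambda),\qquad z_2=hL_{i+1}-\sum_JH(X'_J|B_\Lambda,U_\Lambda).$$
The following inequalities hold up to $o(L_{i+1})$. By (2) and Lemma 3, $\kappa z_2\le z_1$.

On each block of length at least $L_i$, the observation is generated from the leader's symbols there and the earlier observations. So, for blocks $w$ of any one length between $L_i$ and $\ell$, the chain rule and Lemma 1(b) give
$$\sum_wH(X'_w|O_{<w},B_\Lambda,U_\Lambda)\ge\sum_JH(X'_J|O_{<J},B_\Lambda,U_\Lambda)\ge hL_{i+1}-z_2.\tag{$*$}$$

By Lemma 1(a), $z_1\le\sum_\Lambda I(U_\Lambda;O_\Lambda|B_\Lambda)$. The pattern in $\Lambda$ is independent of $(X',B_\Lambda,U_\Lambda)$. Condition on it, and expand this information over the windows.

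- A window of level 0 contributes nothing.
- A window of level $1,\dots,i-1$ contributes at most $e_w+I(U_\Lambda;X'_w|X'_{<w},B_\Lambda)$. The second term is additive over $L_1$-blocks and does not depend on the pattern. Each $L_1$-block has level 0 with probability at least $\varepsilon/2$. So these windows contribute at most $(1-\varepsilon/2)z_1$.
- A window of level $i$ contributes at most $\sum_{k\subset w}H_k-H(X'_w|O_{<w},B_\Lambda,U_\Lambda)$. By $(*)$, these windows contribute at most $pz_2$.

Thus $\varepsilon z_1/2\le pz_2\le\varepsilon z_1/4$, and both $z_1$ and $z_2$ are $o(L_{i+1})$.

By $(*)$ at length $L_i$, the quantity $\gamma'_k$ is negligible on level $i$. When $i=1$, this covers level 0 as well. So $\psi_k$ is negligible on all levels up to $i$. By $(*)$ at length $L'_i$, a uniform $L'_i$-block $\Lambda$ satisfies $H(X'_\Lambda|X_{<\Lambda})\ge(h-o(1))|\Lambda|$.

*(b) The leader cannot predict the follower.* On such a $\Lambda$, inequality (13) gives
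$$I(X_\Lambda;X'_\Lambda|X_{<\Lambda})\le\sum_kI_k+o(|\Lambda|)\le\sum_kI(X_k;X'_k)+o(|\Lambda|).$$
Together with (a), this verifies the hypothesis of Lemma 5(ii) for $A=X$. It also shows that the left side of that lemma is at least $(r-o(1))|\Lambda|-\sum I_k$. So, with $O=X'_\Lambda$ and some $\ell\ge L_i$,
$$\sum_JH(X_J|O_{<J},X_{<\Lambda})\ge(h-o(1))|\Lambda|.$$
Conditioning each term also on $O_J$ lowers this sum by at most $I(X_\Lambda;X'_\Lambda|X_{<\Lambda})$. Given $(O_{\le J},X_{<\Lambda})$, the block $X_J$ is independent of $X'_{<\Lambda}$. Therefore
$$\sum_{w\subset\Lambda}\Big[\sum_{k\subset w}H(X_k|X'_k)-H(X_w|X'_{\le w})\Big]=o(|\Lambda|).$$
Every bracket is nonnegative, so the same bound holds for the windows of level $i$ alone.

*(c) The bound on $e_w$.* By (b), Lemma 5(ii) applies to a window of level $i$ with $A=X'$. On average,
$$H(X'_w|X_w,X'_{<w})\le(r+o(1))|w|-\sum_{k\subset w}I_k.$$
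The follower's window is generated from $(X'_w,X_{<w})$, so
$$e_w=I(X_w;X'_w|X_{<w})-H(X'_w|X'_{<w})+H(X'_w|X_{\le w},X'_{<w}).$$
By (13) and Lemma 3, this is negligible. The number of levels is fixed, so the induction is complete.

*Step 3: the contradiction.* Let $\mathsf N$ be the number of positions from the first difference of $X$ and $X'$ to the end, with $\mathsf N=0$ if $X=X'$.

Property 4 of Lemma 4 at $\pi_0$ gives $I_k\le\mathbb EG_k+b\Delta/4$. By (5) and (13), $H(X|X')\ge(\Delta/2-o(1))n$. On the other hand, $H(X|X')\le\log(n+1)+\mathbb E\mathsf N\log q$. So $\mathbb E\mathsf N/n$ is bounded away from zero.

Both paths lie in one separating set. Their expected distance is therefore at least $\delta_1\mathbb E\mathsf N-d_0$.

For an upper bound, consider an $L_{i_0}$-block and the event that the paths differ before it. This event is independent of the pattern in the block. So level 0 contributes at most $\varepsilon\,\mathbb E\mathsf N+o(n)$ to the distance.

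On the other levels, Steps 1 and 2 show that $\nu_k\le\eta$ outside an expected fraction $o(1)$ of the blocks. Apply (S) to the indicator of the event, and use property 5 of Lemma 4. These levels contribute at most $(\delta+2\varepsilon)\mathbb E\mathsf N+o(n)$.

Letting $\zeta\to0$ gives $\delta_1\le\delta+3\varepsilon$, which is false. ∎

### F. The Proof of Theorem 2

The inequalities $R<R^*(m)$ and $R>R^*(m)$ are equivalent to $mR<E(R)$ and $mR>E(R)$, respectively. Anytime reliability $\alpha$ implies order $m$ moment trackability whenever $mR<\alpha$. So it suffices to achieve every $\alpha<E(R)$, and to show that trackability implies $mR\le E(R)$.

*Achievability.* This part is the standard argument [7], [8]. By grouping steps, we may assume that the digits are vectors over $\mathbb F_q$. This adds a bounded delay and increases the rate arbitrarily little.

Send $\sum_{s\le t}\mathsf G_{t-s}W_s$ at step $t$, where the matrices $\mathsf G_j$ are independent and uniform. An input with nonzero first digit has a uniform output. Let $P_d$ be the probability that, after $d$ steps, some path with a wrong first digit is at least as likely as the true path. By symmetry and time invariance, $P_d$ does not depend on the message or on the starting step.

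Put $\bar\rho=\max(1,\rho)$. For $\rho\le1$, use Gallager's bound. For $\rho\ge1$, use $P_d\le(\sum Z^{\mathrm{wt}/\rho})^\rho$, where the sum is over the outputs of inputs with nonzero first digit. In both cases,
$$\mathbb E\,P_d^{1/\bar\rho}\le e^{-ud(\mathcal E(\rho)-\rho R)/\bar\rho}.$$
For $\alpha<\mathcal E(\rho)-\rho R$, the series $\sum_d(P_de^{\alpha ud})^{1/\bar\rho}$ is therefore finite almost surely. So some code achieves $\alpha$ under maximum-likelihood decoding.

If $R<R_{\rm GV}(\delta)$, a union bound and the Borel–Cantelli lemma also show that this random code is almost surely $(\delta,d_0)$-separating for some $d_0$.

*Converse.* Let $\tilde P\ll P_{Y|X}$ be a fully symmetric test channel. Let $\tilde C$ be its capacity and $\tilde D$ its divergence from the true channel. We show that, for $0<\theta\le1$ and $0<\delta\le1-1/q$, trackability gives
$$R>(1-\theta)\tilde C+\theta R_{\rm GV}(\delta)\quad\Longrightarrow\quad mR\le(1-\theta)\tilde D+\theta\delta\log(1/Z).\tag{14}$$

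Suppose that (14) fails. Choose $\alpha'$ with $\theta\delta\log(1/Z)<\alpha'<mR-(1-\theta)\tilde D$. Fix an evenly spaced set of *free* channel uses, of density $\theta$. Over a long horizon $t_1$, let $y$ be the outputs of $\tilde P$ on the other channel uses. We regard any shared randomness as part of $y$.

Fix a large $j$. For $t=s+d-1$, consider the event $|S_t-\hat S_t|\ge M^{d-j-1}/2$. By Markov's inequality, its probability is $O_j(e^{-mRud})$. Let $e_{s,d}$ be its conditional probability under the true channel, given the digits and the shared randomness, and given that the non-free outputs of steps $s,\dots,t$ are those of $y$.

The likelihood ratio of these outputs concentrates exponentially. So a change of measure and Markov's inequality show that $\Pr(e_{s,d}>e^{-\alpha'ud})$ decays exponentially in $d$, uniformly in $s$.

Call $s$ *bad* if any of the following holds:

- $e_{s,d}>e^{-\alpha'ud}$ for some $d\ge d_0$;
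- the digits $W_{s+1},\dots,W_{s+j}$ all equal $M-1$;
- $s>t_1-d_0$.

Choose $j$, then $d_0>j$, then $t_1$ large. The expected fraction of bad steps becomes arbitrarily small, and so does the entropy per step of the bad set and its digits. Condition on a suitable value of $y$, of the bad set and of its digits. At least
$$\exp\big(ut_1[R-(1-\theta)\tilde C-\epsilon]\big)$$
digit sequences remain possible, where $\epsilon$ is as small as we wish.

Any two of them first differ at a step $s$ that is not bad. For $d\ge d_0$, their values of $S_t$ differ by more than $M^{d-j-1}$. So the estimate makes the above error for at least one of them.

Suppose that their codewords differ in $x$ free positions of steps $s,\dots,t$. The two-codeword bound gives
$$2e^{-\alpha'ud}\ge Z^xe^{-O(\sqrt d)}.$$
This bound follows from Chebyshev's inequality. Under the normalized geometric mean of the two output laws, the log-likelihood ratio is a sum of $x$ independent, bounded, symmetric terms.

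Hence $x\ge\theta\delta ud$ for all $d\ge d_0$, once $d_0$ is large. The restrictions of these codewords to the free positions are therefore distinct. For each $\delta'<\delta$ they are $(\delta',d_1)$-separating, with $d_1$ independent of $t_1$. Their rate exceeds $R_{\rm GV}(\delta')$ when $\delta'$ is close to $\delta$ and $\epsilon$ is small. This contradicts Theorem 1 and proves (14).

It remains to optimize (14). For $R$ below capacity, let $\rho$ attain $E(R)$. We use the standard parametric forms of the exponents [8], [9].

- If $\rho<1$, then $(R,E(R))=(\tilde C,\tilde D)$ for a tilted fully symmetric channel.
- If $\rho>1$, then $(R,E(R))=(R_{\rm GV}(\delta),\delta\log(1/Z))$ for some $\delta$.
- If $\rho=1$, then $R$ lies between the one-sided derivatives of $\mathcal E$ at 1. So $(R,E(R))$ is a convex combination of one point of each kind.

Applying (14) to these points at slightly smaller rates, and passing to the limit, gives $mR\le E(R)$. The value $\theta=0$ is reached by continuity. For $R$ at or above capacity, let the comparison rate increase to capacity. This gives $mR\le0=E(R)$. ∎

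## References

[1] B. T. Bacinoglu, Y. Sun and E. Uysal, "On the trackability of stochastic processes," arXiv:2002.08142, 2020.

[2] A. Sahai, *Anytime Information Theory*, Ph.D. thesis, MIT, 2001.

[3] A. Sahai and S. Mitter, "The necessity and sufficiency of anytime capacity for stabilization of a linear system over a noisy communication link, Part I," *IEEE Trans. Inf. Theory*, 2006.

[4] M. S. Pinsker, "Bounds on the probability and of the number of correctable errors for nonblock codes," *Probl. Peredachi Inf.*, 1967.

[5] A. Sahai, "Why do block length and delay behave differently if feedback is present?" *IEEE Trans. Inf. Theory*, 2008.

[6] G. D. Forney, "Convolutional codes II: Maximum-likelihood decoding," *Inf. Control*, 1974.

[7] R. T. Sukhavasi and B. Hassibi, "Error correcting codes for distributed control," arXiv:1112.4236, 2011.

[8] R. G. Gallager, "A simple derivation of the coding theorem and some applications," *IEEE Trans. Inf. Theory*, 1965.

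[9] C. E. Shannon, R. G. Gallager and E. R. Berlekamp, "Lower bounds to error probability for coding on discrete memoryless channels, I and II," *Inf. Control*, 1967.

[10] M. A. Tsfasman, S. G. Vlăduţ and T. Zink, "Modular curves, Shimura curves, and Goppa codes, better than Varshamov–Gilbert bound," *Math. Nachr.*, 1982.

[11] L. J. Schulman, "Coding for interactive communication," *IEEE Trans. Inf. Theory*, 1996.

[12] Z. Chen, "A lower bound on the field size of convolutional codes with a maximum distance profile and an improved construction," arXiv:2305.08388, 2023.

[13] Y. Zhu and Z. Chen, "Trellis codes with a good distance profile constructed from expander graphs," arXiv:2602.08718, 2026.

[14] G. Cohen, L. J. Schulman and P. Srivastava, "The rate-immediacy barrier in explicit tree code constructions," arXiv:2504.09388, 2025.

[15] K. Makarychev, Y. Makarychev, A. Romashchenko and N. Vereshchagin, "A new class of non-Shannon-type inequalities for entropies," *Commun. Inf. Syst.*, 2002.

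[16] K. Marton, "A simple proof of the blowing-up lemma," *IEEE Trans. Inf. Theory*, 1986.

[17] M. Ledoux, *The Concentration of Measure Phenomenon*, AMS, 2001.

[18] D. M. Topkis, "Minimizing a submodular function on a lattice," *Oper. Res.*, 1978.

[19] C. M. Fortuin and P. W. Kasteleyn, "On the random-cluster model I," *Physica*, 1972.

[20] O. Shayevitz and M. Feder, "Optimal feedback communication via posterior matching," *IEEE Trans. Inf. Theory*, 2011.

[21] H. Furstenberg, "Ergodic fractal measures and dimension conservation," *Ergodic Theory Dynam. Systems*, 2008.

[22] F. Matúš, "Infinitely many information inequalities," *Proc. IEEE ISIT*, 2007.
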